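# LINEAR KERNELS FOR LINEAR MAXIMAL η-MONOTONE MAPPINGS AND η-SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask whether a linear mapping on a Hilbert space can require a nonlinear kernel η in order to be η-monotone. Let η be strongly monotone and Lipschitz continuous with constants δ and τ, and put $L=\tau/\delta$. We prove that every linear η-monotone mapping, possibly unbounded or multivalued, is monotone for a linear kernel $(I+K)(u-v)$ with $\|K\|\le\sqrt{1-L^{-2}}$. The ratio of the constants of the new kernel is $(L+\sqrt{L^2-1})^2$, which is best possible in infinite dimensions. We also linearize the kernel of a linear η-subdifferential $M$ with $I+M$ surjective. Consequently, the sectorial operators on a Hilbert space are exactly the products $(I+K)^{-1}A$ with $\|K\|<1$ and $A$ linear and maximal monotone. The negative generators of bounded analytic semigroups are exactly the products in which $A$ can be taken nonnegative and self-adjoint. Finally, for a mixed quasi-variational inequality with affine $M(\cdot,t)$, the usual uniform Lipschitz condition on the resolvents yields one linear kernel for all $t$, while its local version does not.

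Key words and phrases: Maximal η-monotone mapping, η-subdifferential, Resolvent operator, Sectorial operator, Analytic semigroup, Mixed quasi-variational inequality.

2020 *Mathematics Subject Classification.* 47H05; 47B44; 47D03; 49J40.

## 1. INTRODUCTION

Variational-like inequalities arise when the difference $u-v$ in a variational inequality is replaced by a kernel $\eta(u,v)$. The same replacement leads to η-monotone mappings and η-subdifferentials, see [4], [12]. Huang and Fang [9] defined maximal η-monotone mappings and showed that their resolvents are $\tau/\delta$-Lipschitz when η is strongly monotone and Lipschitz continuous with constants δ and τ. Jin [10] used this estimate to solve mixed quasi-variational inequalities. In his problem a whole family $M(\cdot,t)$ shares one kernel, and the resolvents depend Lipschitz continuously on $t$.

If $\eta(u,v)=B(u-v)$ with $B$ linear, then $M$ is η-monotone precisely when $B^*M$ is monotone. It is therefore natural to ask whether a nonlinear kernel gives anything more when the mappings themselves are linear.

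The closest earlier results concern matrices. Ballantine and Johnson [3] proved that a matrix with no eigenvalue in $(-\infty,0]$ is a product of two strictly accretive matrices. Ringh, Mao, Chen, Qiu and Khong [18, Theorem 7 and Corollary 8] allowed a semisimple zero eigenvalue. Gillis and Sharma [6] wrote every stable matrix as a dissipative matrix times a positive definite one. These statements give no bounds on the factors, so they do not pass to infinite dimensions. In Hilbert space, products with a bounded accretive factor are a standard source of sectorial operators and semigroup generators, see [2], [7]. The known converses that we are aware of are similarity theorems, which require a bounded $H^\infty$-calculus and fail without it, see [8, Chapter 7], [13].

In this paper we answer the question with exact, dimension-free constants. Theorem 4.1 treats linear η-monotone mappings and Theorem 4.3 treats linear η-subdifferentials. They give factorizations of all sectorial operators and of all generators of bounded analytic semigroups on a Hilbert space, with no assumption on the functional calculus. Theorem 4.5 determines how much the ratio $\tau/\delta$ must grow when the kernel is made linear. Theorem 4.6 treats affine families in Jin's problem.

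## 2. PRELIMINARIES

Let $H$ be a real Hilbert space. We identify a multivalued mapping $M$ on $H$, whose values may be empty, with its graph. It is *linear* if the graph is a linear subspace of $H\times H$, and *affine* if the graph is a translate of one. For a bounded linear operator $B$ we put $BM=\{(u,Bx):(u,x)\in M\}$. Adjoints and transposes are denoted by $*$, and $B^{-*}=(B^*)^{-1}$. The trace norm is $\|\cdot\|_1$. The Hilbert–Schmidt norm and inner product are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$. Throughout,

$$L\ge1,\qquad s=\sqrt{1-L^{-2}}\in[0,1).$$

Let $N:H\times H\to H$ and $g:H\to H$ be single-valued, and let $S,T,G$ and $M(\cdot,t)$, $t\in H$, be multivalued mappings on $H$. The problem of [10] is to find $u\in H$, $x\in Su$, $y\in Tu$ and $z\in Gu$ such that

$$0\in N(x,y)+M(g(u),z).\tag{2.1}$$

There each $M(\cdot,t)$ is maximal η-monotone. Moreover, for some $\rho,\kappa>0$, the resolvents $J_\rho^{M(\cdot,t)}=(I+\rho M(\cdot,t))^{-1}$ satisfy

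$$\big\|J_\rho^{M(\cdot,t)}(w)-J_\rho^{M(\cdot,t')}(w)\big\|\le\kappa\|t-t'\|\qquad\text{for all }t,t',w\in H.\tag{2.2}$$

**Definition 2.1.** A mapping $\eta:H\times H\to H$ is called

(i) a *$(\delta,\tau)$-kernel*, where $\delta,\tau>0$, if for all $u,v$
$$\langle\eta(u,v),u-v\rangle\ge\delta\|u-v\|^2,\qquad\|\eta(u,v)\|\le\tau\|u-v\|;$$

(ii) *$s$-close* if $\|\eta(u,v)-(u-v)\|\le s\|u-v\|$ for all $u,v$;

(iii) *linear* if it equals $\eta_B(u,v):=B(u-v)$ for a bounded linear operator $B$.

Condition (i) is the strong monotonicity and Lipschitz continuity assumed in [9], [10].

**Definition 2.2.** A mapping $M$ is *η-monotone* if $\langle x-y,\eta(u,v)\rangle\ge0$ for all $(u,x),(v,y)\in M$. It is *maximal η-monotone* if, in addition, $(I+\lambda M)(H)=H$ for all $\lambda>0$. The *η-subdifferential* of a proper function $\varphi:H\to\mathbb R\cup\{+\infty\}$ is

$$\partial_\eta\varphi=\{(u,x):\varphi(u)<\infty,\ \varphi(v)-\varphi(u)\ge\langle x,\eta(v,u)\rangle\text{ for all }v\in H\}.$$

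For $\eta(u,v)=u-v$ these are the classical notions. By Minty's theorem [14], a monotone mapping $A$ has no proper monotone extension if and only if $I+\lambda A$ is onto for one, and then for every, $\lambda>0$. A linear mapping $A$ is *symmetric* if $\langle x,v\rangle=\langle y,u\rangle$ for all $(u,x),(v,y)\in A$. It is symmetric and maximal monotone exactly when it is nonnegative and self-adjoint.

Multiplying η by $c>0$ does not affect η-monotonicity, and $\partial_{c\eta}(c\varphi)=\partial_\eta\varphi$.

**Lemma 2.1.**

(1) *If η is a $(\delta,\tau)$-kernel and $\tau/\delta\le L$, then $\delta\tau^{-2}\eta$ is $s$-close. Every $s$-close kernel is a $(1-s,1+s)$-kernel.*

(2) *Two vectors $a,b$ of a real Hilbert space satisfy $\langle a,b\rangle\ge-s\|a\|\|b\|$ if and only if $\|a\|\le L\|a+\lambda b\|$ for all $\lambda>0$.*

*Proof.* Expanding the square gives $\|\delta\tau^{-2}\eta(u,v)-(u-v)\|^2\le(1-\delta^2\tau^{-2})\|u-v\|^2$. The second part of (1) is immediate. In (2), both conditions hold if $\langle a,b\rangle\ge0$. Otherwise $\min_{\lambda>0}\|a+\lambda b\|^2=\|a\|^2-\langle a,b\rangle^2/\|b\|^2$, which gives the equivalence. □

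**Lemma 2.2.** *Let $B=I+K$ with $\|K\|<1$, let $M$ be any multivalued mapping, and put $A=B^*M$. Then $M$ is $\eta_B$-monotone if and only if $A$ is monotone. In that case the following are equivalent: $A$ is maximal monotone; $I+M$ is onto; $I+\lambda M$ is onto for all $\lambda>0$.*

*Proof.* The first assertion is clear. Note that $I+\lambda M=B^{-*}(B^*+\lambda A)$.

If $A$ is maximal monotone and $f\in H$, then $u\mapsto(I+\lambda A)^{-1}(f-K^*u)$ is a strict contraction. Its fixed point satisfies $f\in B^*u+\lambda Au$. Hence $I+\lambda M$ is onto.

Suppose that $I+M$ is onto and that $A\cup\{(u,y)\}$ is monotone. Choose $(v,y')\in A$ with $B^*v+y'=B^*u+y$. Then
$$0\le\langle y-y',u-v\rangle=-\langle B^*(u-v),u-v\rangle,$$
so $(u,y)=(v,y')\in A$. Thus $A$ is maximal monotone. □

We shall need the following standard description of the trace norm.

**Lemma 2.3.** *Let $X,Y:\mathbb R^m\to H$ be linear and let $\varepsilon>0$. There is an invertible $m\times m$ matrix $F$ such that*
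$$\|XF\|_2\|YF^{-*}\|_2\le\|YX^*\|_1+\varepsilon.$$

*Proof.* First let $X$ and $Y$ be injective. The singular value decomposition gives $YX^*=Y'X'^*$, where $X'$ and $Y'$ have columns $\sqrt{\sigma_k}a_k$ and $\sqrt{\sigma_k}b_k$. Here $\sigma_k>0$, and $\{a_k\}$, $\{b_k\}$ are orthonormal bases of the ranges of $X$ and $Y$. Thus $X'=XF$ with $F$ invertible. Since $X^*$ is onto, $Y'=YF^{-*}$. Moreover $\|X'\|_2^2=\|Y'\|_2^2=\|YX^*\|_1$.

In general, apply this to the injective maps $X_r\xi=(X\xi,r\xi)$ and $Y_r\xi=(Y\xi,r\xi)$ into $H\oplus\mathbb R^m$, with $r>0$ small. We have $\|XF\|_2\le\|X_rF\|_2$ and $\|YF^{-*}\|_2\le\|Y_rF^{-*}\|_2$, while $\|Y_rX_r^*\|_1\to\|YX^*\|_1$ as $r\to0$. □

## 3. CONSTRUCTION OF LINEAR KERNELS

We first reduce the existence of a linear kernel to a matrix inequality. Let $M$ be linear. A *pair in $M$* consists of linear maps $U,X:\mathbb R^m\to H$, for some $m$, such that $(U\xi,X\xi)\in M$ for all $\xi\in\mathbb R^m$. For a real $m\times m$ matrix Λ, consider

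$$\langle X,U\Lambda\rangle_2\ge-s\|X\|_2\|U\Lambda\|_2.\tag{3.1}$$

We call Λ *strictly accretive* if $\Lambda+\Lambda^*$ is positive definite.

**Lemma 3.1.** *Let $M$ be linear.*

(1) *If (3.1) holds for all pairs in $M$ and all symmetric positive definite Λ, then there is a linear $K$ with $\|K\|\le s$ such that $(I+K)^*M$ is monotone.*

(2) *If (3.1) holds for all pairs in $M$ and all strictly accretive Λ, then $K$ can be chosen so that $(I+K)^*M$ is also symmetric.*

*Proof.* The set $\mathcal K=\{K:\|K\|\le s\}$ is convex and compact in the weak operator topology. Fix $(u_1,x_1),\dots,(u_m,x_m)\in M$, and let $U$ and $X$ have columns $u_i$ and $x_i$. Put

$$Q(K)=X^*(I+K)U=\big(\langle x_i,(I+K)u_j\rangle\big)_{i,j}.$$

The closed convex cones of matrices

$$\mathcal P_1=\{Q:Q+Q^*\ge0\},\qquad\mathcal P_2=\{Q:Q=Q^*\ge0\}$$

are dual to each other. Let $\mathcal P=\mathcal P_1$ in case (1) and $\mathcal P=\mathcal P_2$ in case (2). We claim that $Q(K)\in\mathcal P$ for some $K\in\mathcal K$.

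Suppose not. Since $Q(\mathcal K)$ is compact and convex, there is a matrix $Z$ in the dual cone of $\mathcal P$ with $\max_{K\in\mathcal K}\langle Q(K),Z\rangle_2<0$. After adding a small positive multiple of $I$, we may assume that $Z$ is strictly accretive. In case (1) it is also symmetric.

Put $Y=UZ^*$ and $\Theta=YX^*$. Then $\langle Q(K),Z\rangle_2=\operatorname{tr}\Theta+\operatorname{tr}(K\Theta)$. Maximizing over $K\in\mathcal K$ gives

$$\operatorname{tr}\Theta+s\|\Theta\|_1<0.\tag{3.2}$$

Given $\varepsilon>0$, take $F$ from Lemma 2.3 and set

$$U'=UF,\qquad X'=XF,\qquad\Lambda=F^{-1}Z^*F^{-*}.$$

Then $(U',X')$ is a pair in $M$. The matrix Λ is strictly accretive, and it is symmetric in case (1). Also $U'\Lambda=YF^{-*}$. Hence (3.1) yields

$$\operatorname{tr}\Theta=\langle X',U'\Lambda\rangle_2\ge-s\|XF\|_2\|YF^{-*}\|_2\ge-s(\|\Theta\|_1+\varepsilon).$$

For small ε this contradicts (3.2), and the claim follows.

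For each finite subset of $M$, the set of $K\in\mathcal K$ with $Q(K)\in\mathcal P$ is therefore nonempty, and it is closed. These sets have the finite intersection property, because $\mathcal P_1$ and $\mathcal P_2$ are stable under taking principal submatrices. Any $K$ in their intersection has the required properties. □

**Remark 3.2.** Separation arguments of this type are familiar from the Kalman–Yakubovich–Popov lemma [17]. In case (1), the change of basis is in essence the one behind the Fuchs–Caves formula for fidelity [5].

We now give two conditions that imply the hypothesis of Lemma 3.1(2). For strictly accretive Λ put $D=(\Lambda+\Lambda^*)^{1/2}$. The matrix $e^{-t\Lambda}$ decays exponentially, and

$$\frac{d}{dt}\big(e^{-t\Lambda}e^{-t\Lambda^*}\big)=-e^{-t\Lambda}D^2e^{-t\Lambda^*}.$$

Consequently, for all linear $X,Y:\mathbb R^m\to H$,

$$\int_0^\infty\langle Xe^{-t\Lambda}D,\,Ye^{-t\Lambda}D\rangle_2\,dt=\langle X,Y\rangle_2.\tag{3.3}$$

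**Lemma 3.3.** *Let $M$ be linear and $M\subset\partial_\eta\varphi$, where η is $s$-close and φ is any proper function. Then (3.1) holds for all pairs in $M$ and all strictly accretive Λ.*

*Proof.* The function φ is finite on $\operatorname{Dom}M$. For $(u,x)\in M$ and $v\in H$,

$$\varphi(v)-\varphi(u)\ge\langle x,v-u\rangle-s\|x\|\|v-u\|.\tag{3.4}$$

Fix $\xi\in\mathbb R^m$ and put $u(t)=Ue^{-t\Lambda}\xi$ and $x(t)=Xe^{-t\Lambda}\xi$. Take $0=t_0<\dots<t_k=b$ and add (3.4) along the closed polygon

$$0,\ u(t_0),\ \dots,\ u(t_k),\ 0.$$

For the first edge use $(0,0)\in M$, and for the others use $(u(t_j),x(t_j))\in M$. The values of φ cancel. Refining the partition, we get

$$\int_0^b\big(\langle x,u'\rangle-s\|x\|\|u'\|\big)\,dt\le(1+s)\|x(b)\|\|u(b)\|.$$

The right side tends to zero as $b\to\infty$, and $u'(t)=-U\Lambda e^{-t\Lambda}\xi$. Now let ξ run over the columns of $D$ and add the resulting inequalities. By (3.3) and the Cauchy–Schwarz inequality,

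$$-\langle X,U\Lambda\rangle_2\le s\|X\|_2\|U\Lambda\|_2.\qquad\square$$

Let $M_{\mathbb C}$ be the complexification of $M$, and put $R(z)=(z+M_{\mathbb C})^{-1}$. Consider the condition

$$R(z)\text{ is an everywhere defined operator and }\|zR(z)\|\le L\qquad(\operatorname{Re}z>0).\tag{3.5}$$

The next proof is a Plancherel argument of the kind used by de Simon [19] for maximal regularity.

**Lemma 3.4.** *If a linear mapping $M$ satisfies (3.5), then (3.1) holds for all pairs in $M$ and all strictly accretive Λ.*

*Proof.* It suffices to prove

$$\|U\Lambda\|_2\le L\|U\Lambda+X\|_2.\tag{3.6}$$

Indeed, $\lambda M$ also satisfies (3.5) for every $\lambda>0$, and $(U,\lambda X)$ is a pair in $\lambda M$. So (3.6) holds with $\lambda X$ in place of $X$, and Lemma 2.1(2) gives (3.1).

By the Neumann series, $R$ extends analytically across $i\mathbb R\setminus\{0\}$, and the bound in (3.5) holds there by continuity. Put $W=U\Lambda+X$ and $V(z)=(\Lambda-z)^{-1}D$. We have

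$$R(z)(zU+X)=U,\qquad\Lambda V(z)=D+zV(z).$$

Hence $WV(z)=UD+(zU+X)V(z)$, and for $z\in i\mathbb R\setminus\{0\}$,

$$zR(z)WV(z)=U\Lambda V(z)-R(z)XD.\tag{3.7}$$

On the right half-plane, $R(z)X=U-zR(z)U$ is analytic, bounded and $O(1/|z|)$. So $R(z)XD$ belongs to the Hardy space $H^2$ of that half-plane, with values in the Hilbert–Schmidt operators. The function $U\Lambda V(z)$ is rational and $O(1/|z|)$ at infinity, and its poles lie in the open right half-plane. So it belongs to $H^2$ of the left half-plane.

The two terms on the right of (3.7) are therefore orthogonal in $L^2(i\mathbb R)$. It follows that

$$\int_{\mathbb R}\|U\Lambda V(i\omega)\|_2^2\,d\omega\le L^2\int_{\mathbb R}\|WV(i\omega)\|_2^2\,d\omega.$$

Since $V(i\omega)=\int_0^\infty e^{i\omega t}e^{-t\Lambda}D\,dt$, Plancherel's theorem and (3.3) show that the two integrals equal $2\pi\|U\Lambda\|_2^2$ and $2\pi\|W\|_2^2$. This proves (3.6). □

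## 4. MAIN RESULTS

We begin with η-monotone mappings. No boundedness, closedness or density of the domain is assumed.

**Theorem 4.1.** *For a linear mapping $M$ on $H$, the following are equivalent:*

(a) *$M$ is η-monotone for some $(\delta,\tau)$-kernel η with $\tau/\delta\le L$;*

(b) *$\|u\|\le L\|u+\lambda x\|$ for all $(u,x)\in M$ and $\lambda>0$;*

(c) *there is a linear $K$ with $\|K\|\le s$ such that $(I+K)^*M$ is monotone.*

*When these hold, $M$ is maximal η-monotone if and only if $(I+K)^*M$ is maximal monotone.*

*Proof.* (a) ⇒ (b). After rescaling, we may assume that η is $s$-close. For $(u,x)\in M$,

$$0\le\langle x,\eta(u,0)\rangle\le\langle x,u\rangle+s\|x\|\|u\|.$$

Now apply Lemma 2.1(2).

(b) ⇒ (c). Let $(U,X)$ be a pair in $M$, and let Λ be symmetric and positive definite. Take an orthonormal basis $\{\xi_k\}$ with $\Lambda\xi_k=\lambda_k\xi_k$. By Lemma 2.1(2),

$$\langle X,U\Lambda\rangle_2=\sum_k\lambda_k\langle X\xi_k,U\xi_k\rangle\ge-s\sum_k\|X\xi_k\|\|U\Lambda\xi_k\|\ge-s\|X\|_2\|U\Lambda\|_2.$$

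Thus Lemma 3.1(1) applies.

(c) ⇒ (a). Put $B=I+K$. From $\|Bw-w\|\le s\|w\|$ we obtain

$$2\langle Bw,w\rangle\ge\|Bw\|^2+L^{-2}\|w\|^2\ge2L^{-1}\|Bw\|\|w\|.$$

Define $\eta(u,u)=0$ and

$$\eta(u,v)=\frac{\|u-v\|}{\|B(u-v)\|}\,B(u-v)\qquad(u\ne v).$$

This is a $(L^{-1},1)$-kernel, and $M$ is η-monotone.

The last assertion follows from Lemma 2.2. □

**Corollary 4.2.** *Let $M$ be linear.*

(I) *The resolvents $(I+\lambda M)^{-1}$, $\lambda>0$, are everywhere defined operators of norm at most $L$ if and only if*
$$M=(I+K)^{-1}A,\qquad\|K\|\le\sqrt{1-L^{-2}},$$
*with $A$ linear and maximal monotone.*

(II) *If $M$ satisfies Theorem 4.1(b), then it has a linear, possibly multivalued, extension whose resolvents are everywhere defined and have norm at most $L$.*

*Proof.* Part (I) follows from Theorem 4.1 and Lemma 2.2, with $K^*$ in place of $K$.

For (II), take $K$ from Theorem 4.1(c) and put $A=(I+K)^*M$. We extend $A$ by the Cayley transform, as in Phillips [16]. The map $u+y\mapsto u-y$, $(u,y)\in A$, is a well-defined linear contraction on a subspace of $H$. Extend it to a linear contraction $C$ on $H$. Then

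$$\tilde A=\{(h+Ch,\,h-Ch):h\in H\}$$

is a linear maximal monotone extension of $A$. Apply (I) to $(I+K)^{-*}\tilde A$. □

Operators with the resolvent bound in (I), for some $L$, are the sectorial operators in the sense of [8]. Part (I) factors every one of them, and it determines the least possible norm of $K$.

Next we turn to η-subdifferentials. By Lemma 2.1(1), condition (a) below covers every $(\delta,\tau)$-kernel with $\tau/\delta\le L$.

**Theorem 4.3.** *Let $M$ be linear with $(I+M)(H)=H$. The following are equivalent:*

(a) *$M\subset\partial_\eta\varphi$ for some $s$-close kernel η and some proper function φ;*

(b) *$M$ satisfies (3.5);*

(c) *there is a linear $K$ with $\|K\|\le s$ such that $(I+K)^*M$ is nonnegative and self-adjoint;*

(d) *$M=\partial_{\eta_B}\psi$, where $\|B-I\|\le s$ and ψ is proper, convex and lower semicontinuous.*

*Proof.* Suppose that (a) or (b) holds. By Lemma 3.3 or Lemma 3.4, together with Lemma 3.1(2), there is $K$ with $\|K\|\le s$ such that $(I+K)^*M$ is symmetric and monotone. It is maximal monotone by Lemma 2.2. This proves (c).

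Now assume (c), and write $B=I+K$ and $P=B^*M$. Define the convex lower semicontinuous function

$$\psi(v)=\sup_{(u,y)\in P}\Big(\langle y,v\rangle-\tfrac12\langle y,u\rangle\Big).$$

For $(u_0,y_0),(u,y)\in P$, symmetry gives

$$\langle y,u_0\rangle-\tfrac12\langle y,u\rangle=\tfrac12\langle y_0,u_0\rangle-\tfrac12\langle y-y_0,u-u_0\rangle.$$

Hence $\psi(u_0)=\frac12\langle y_0,u_0\rangle$, and therefore $\psi(v)\ge\psi(u_0)+\langle y_0,v-u_0\rangle$ for all $v$. So ψ is proper and $P\subset\partial\psi$. By maximality, $P=\partial\psi$. Thus $M=B^{-*}\partial\psi=\partial_{\eta_B}\psi$. This proves (d), which clearly implies (a).

It remains to deduce (b) from (c). For $(u,x)\in M_{\mathbb C}$, the number $\langle B^*x,u\rangle$ is real and nonnegative. For $\operatorname{Re}z>0$ we therefore have

$$\operatorname{Re}\langle x,zu\rangle=(\operatorname{Re}z)\langle B^*x,u\rangle-\operatorname{Re}\langle K^*x,zu\rangle\ge-s\|x\|\|zu\|.$$

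By Lemma 2.1(2), $\|zu\|\le L\|zu+x\|$.

Let $\mathcal Z$ be the set of $z$ in the open right half-plane for which $z+M_{\mathbb C}$ is onto. It contains $1$. If $z\in\mathcal Z$, then $\|R(z)\|\le L/|z|$. By the Neumann series, $\mathcal Z$ then contains every $z'$ in the half-plane with $|z'-z|<|z|/L$. Hence $\mathcal Z$ is open and closed in the half-plane, and (3.5) follows. □

For a densely defined single-valued $M$, condition (3.5) holds for some $L$ if and only if $-M_{\mathbb C}$ generates a bounded analytic semigroup [1, Corollary 3.7.12]. We obtain the following consequence.

**Corollary 4.4.** *For a densely defined single-valued linear operator $M$ on $H$, the following are equivalent:*

(a) *$I+M$ is onto, and $M=\partial_\eta\varphi$ for some $(\delta,\tau)$-kernel η and some proper φ;*

(b) *$-M_{\mathbb C}$ generates a bounded analytic semigroup;*

(c) *$M=(I+K)^{-1}P$, where $\|K\|<1$ and $P$ is a nonnegative self-adjoint operator.*

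If $H$ is a complex Hilbert space and $M$ is complex-linear, then $K$ in Theorems 4.1(c) and 4.3(c) can be taken complex-linear. Indeed, $-iKi$ satisfies the same conditions as $K$, and we may average the two.

The linear kernel in Theorem 4.1(c) has constants $1-s$ and $1+s$. Their ratio is

$$\Gamma(L)=\frac{1+s}{1-s}=\big(L+\sqrt{L^2-1}\big)^2,$$

which exceeds $L$ when $L>1$. We show that this loss is unavoidable, even if all kernels of the form $f(u)-f(v)$ are allowed. The construction rests on the classical unboundedness of triangular truncation in the trace norm, see [11], [15].

**Theorem 4.5.** *Let $L>1$.*

(I) *A linear mapping that is η-monotone for a $(\delta,\tau)$-kernel with $\tau/\delta\le L$ is $\eta'$-monotone for a linear $(\delta',\tau')$-kernel with $\tau'/\delta'=\Gamma(L)$.*

(II) *For each $n\ge8$ there is an $n\times n$ matrix $M_n$, maximal η-monotone for a $(L^{-1},1)$-kernel, with the following property. If $M_n$ is $\eta'$-monotone for a $(\delta',\tau')$-kernel $\eta'(u,v)=f(u)-f(v)$, then*
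$$\frac{\delta'}{\tau'}\le\frac1{\Gamma(L)}+\frac{2\pi}{\log n-2}.$$

(III) *There is a bounded linear operator on $\ell^2$, maximal η-monotone for a $(L^{-1},1)$-kernel, for which every such kernel $\eta'$ has $\tau'/\delta'\ge\Gamma(L)$.*

*Proof.* Part (I) follows from Theorem 4.1 and Lemma 2.1(1).

(II) For $1\le j,k\le n$ put

$$\Sigma_{jk}=\sin\frac{\pi|k-j|}2,\qquad E_{jk}=\sin\frac{\pi(k-j)}2,\qquad\Delta=\frac1n\operatorname{diag}(1,\dots,n).$$

We have $E=ab^*-ba^*$, where $a_j=\cos(\pi j/2)$ and $b_j=\sin(\pi j/2)$. Hence $\|E\|_1\le\|a\|^2+\|b\|^2=n$, and so

$$\|E+\Delta\|_1\le2n.\tag{4.1}$$

Let Φ be the Toeplitz matrix with zero diagonal and $\Phi_{jk}=\Sigma_{jk}/|k-j|$ for $j\ne k$. Its entries are the Fourier coefficients of the function equal to $\pi/2$ for $|t|<\pi/2$ and to $-\pi/2$ for $\pi/2<|t|<\pi$. Thus $\|\Phi\|\le\pi/2$, and

$$\frac\pi2\|\Sigma\|_1\ge\operatorname{tr}(\Phi\Sigma)=2\sum_{m\le n,\ m\text{ odd}}\frac{n-m}m\ge n(\log n-2).$$

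Write the symmetric matrix Σ as $\Sigma_+-\Sigma_-$, the difference of its positive and negative parts. Since $\operatorname{tr}\Sigma=0$,

$$\sigma:=\operatorname{tr}\Sigma_+=\operatorname{tr}\Sigma_-\ge\frac{n(\log n-2)}\pi.\tag{4.2}$$

The matrix $\Sigma+E$ is strictly upper triangular. So $\Sigma+E+\Delta$ has distinct positive eigenvalues, and it equals $V\Delta V^{-1}$ for a real invertible $V$. Therefore

$$\Sigma+E+\Delta=PY,\qquad P=V\Delta V^*,\quad Y=(VV^*)^{-1},$$

where $P$ and $Y$ are symmetric and positive definite.

Choose a symmetric orthogonal matrix Ω with $\Omega\Sigma_\pm=\pm\Sigma_\pm$, and set

$$B_n=I+s\Omega,\qquad M_n=B_n^{-1}P.$$

Since $B_n^*M_n=P$ is maximal monotone, Theorem 4.1 and its proof show that $M_n$ is maximal η-monotone for a $(L^{-1},1)$-kernel.

Let $\eta'(u,v)=f(u)-f(v)$ be as in the statement. The map $f$ is Lipschitz, so by Rademacher's theorem it has a derivative $B$ at some point. This derivative satisfies

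$$\|B\|\le\tau',\qquad\langle Bh,h\rangle\ge\delta'\|h\|^2,\qquad\langle M_nh,Bh\rangle\ge0\qquad(h\in\mathbb R^n).$$

As $Y$ is positive definite, (4.1) gives

$$\begin{aligned}
0\le\operatorname{tr}(B^*M_nY)&=\frac{\operatorname{tr}(B^*\Sigma_+)}{1+s}-\frac{\operatorname{tr}(B^*\Sigma_-)}{1-s}+\operatorname{tr}\big(B^*B_n^{-1}(E+\Delta)\big)\\
&\le\frac{\tau'\sigma}{1+s}-\frac{\delta'\sigma}{1-s}+\frac{2n\tau'}{1-s}.
\end{aligned}$$

Hence $\delta'/\tau'\le\Gamma(L)^{-1}+2n/\sigma$. Now use (4.2).

(III) On $\ell^2=\bigoplus_{n\ge8}\mathbb R^n$, put $M=\bigoplus_nM_n/\|M_n\|$ and $\tilde B=\bigoplus_nB_n$. Then $\|\tilde B-I\|\le s$, and $\tilde B^*M$ is bounded and nonnegative self-adjoint. By Theorem 4.1 and its proof, $M$ is maximal η-monotone for a $(L^{-1},1)$-kernel.

Suppose that $M$ is monotone for the $(\delta',\tau')$-kernel $f(u)-f(v)$. Restrict $f$ to the summand $\mathbb R^n$ and project its values orthogonally onto that summand. This gives a $(\delta',\tau')$-kernel of the same form for $M_n$. Apply (II) and let $n\to\infty$. □

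Finally we return to problem (2.1), where a single kernel must serve all values of the parameter.

**Theorem 4.6.** *Let η be a $(\delta,\tau)$-kernel with $\tau/\delta\le L$. Suppose that every $M(\cdot,t)$ is affine and maximal η-monotone, and that (2.2) holds. Then there is one linear operator $B$ with $\|B-I\|\le s$ such that $A(\cdot,t)=B^*M(\cdot,t)$ is maximal monotone for every $t\in H$. In particular, problem (2.1) has the same solutions as*

$$0\in B^*N(x,y)+A(g(u),z),\qquad x\in Su,\ y\in Tu,\ z\in Gu.$$

*Proof.* Each $J_t=J_\rho^{M(\cdot,t)}$ is everywhere defined and affine, and it is single-valued by [9]. Moreover,

$$M(\cdot,t)=\{(J_tw,\ \rho^{-1}(w-J_tw)):w\in H\}.$$

By (2.2), the affine map $J_t-J_{t'}$ is bounded on $H$, so it is constant. Thus all the graphs $M(\cdot,t)$ are translates of one linear subspace $M_0$.

Every $(u,x)\in M_0$ is a difference of two points of $M(\cdot,0)$. Lemma 2.1(1) therefore gives $\langle x,u\rangle\ge-s\|x\|\|u\|$. By Lemma 2.1(2) and Theorem 4.1, there is $B$ with $\|B-I\|\le s$ such that $B^*M_0$ is monotone. Each $B^*M(\cdot,t)$ is a translate of $B^*M_0$, so it is monotone. It is maximal monotone by Lemma 2.2. □

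The following example shows that (2.2) cannot be replaced by its local version. It also shows that linearity of $M$ cannot be dropped from Theorem 4.1, even when $\tau/\delta$ is arbitrarily close to $1$.

**Example 4.7.** Let $H=\mathbb R^2$ and $0<\varepsilon<1$. Put $\eta(u,v)=k(u-v)$, where

$$k(w)=\big(\operatorname{sgn}(w_1)\max\{|w_1|-\varepsilon|w_2|,0\},\ w_2\big).$$

Since $\|k(w)\|\le\|w\|$ and $\|k(w)-w\|\le\varepsilon\|w\|$, this is a $(1-\varepsilon,1)$-kernel. Also $(w_1+aw_2)k_1(w)\ge0$ whenever $|a|\le\varepsilon$. Hence the mappings

$$M(u,t)=(u_1+\varepsilon u_2\sin t_1,\ 0),\qquad\tilde M(u)=(u_1+\varepsilon|u_2|,\ 0)$$

are η-monotone in $u$. They are maximal η-monotone, since their resolvent equations are triangular and can be solved explicitly. Each $M(\cdot,t)$ is linear, and

$$\big\|J_\rho^{M(\cdot,t)}(w)-J_\rho^{M(\cdot,t')}(w)\big\|\le\varepsilon\|w\|\|t-t'\|.$$

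So (2.2) holds when $w$ is restricted to a bounded set.

Suppose that all $M(\cdot,t)$ are $\eta_B$-monotone, or that $\tilde M$ is $\eta_B$-monotone. In either case the vector $b=B^*(1,0)$ satisfies

$$(w_1\pm\varepsilon w_2)\langle b,w\rangle\ge0\qquad\text{for all }w\text{ and both signs.}$$

Then $b$ is a multiple of both $(1,\varepsilon)$ and $(1,-\varepsilon)$, so $b=0$. Thus $\eta_B$ is not strongly monotone.
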